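# A Square-Root Law for Mixed-Privacy Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed-privacy forgetting, a model is trained on core data, which is kept forever, and on user data, which may have to be removed. We determine how much the core data is worth. Suppose there are $m$ core samples, $n$ user samples survive a request, and the forgetting procedure may revisit $q$ of them. For smooth strongly convex losses in high dimension, and requests that are not too small, the optimal excess risk is of order

$$\frac{\sigma^2}{\mu}\Big(\frac1n+\frac{\kappa}{m(m+q)}\Big),$$

where $\sigma^2$ is the gradient noise, $\mu$ the strong convexity and $\kappa$ the condition number. Hence about $\sqrt{\kappa n}$ core samples are necessary and sufficient to match retraining without touching the retained data.

The rate is attained with zero remaining information by storing one gradient. We prove two matching lower bounds. The first holds for the quadratic loss of a linearized network, against arbitrary encodings of bounded size, even if substantial information about the forgotten data may remain. The second holds against gradient-based training with unlimited memory and exponential preprocessing. Without strong convexity the threshold is $n^{2/3}$, and without smoothness it is $n$.

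## 1. Introduction

Training data rarely has a single legal status. Some of it is public or owned outright. The rest is contributed by users who can withdraw it, often a cohort at a time.

Golatkar, Achille, Ravichandran, Polito and Soatto [1] made this distinction the basis of *mixed-privacy forgetting*. They linearize a network around weights learned from permanent core data, and remove user data with an approximate Newton step followed by noise. Each request takes a few passes over the retained data and leaves a bounded amount of information behind. Their experiments show that moving part of the task data into the core improves both accuracy and forgetting.

This raises a basic question about the setting: **how much data must be permanent for the rest to be forgettable at no cost in accuracy?** If the answer were a constant fraction, one might as well train on the core alone. In differentially private convex optimization the analogous answer is discouraging. In the worst case one can do no better than discard the private data or treat the public data as private [2].

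In this paper we show that forgetting behaves differently, and we find the trade-off up to constant factors. The main difficulty is the lower bound. A scheme can prepare for future requests in any way it likes, and may store information that looks nothing like a trained model.

Our contributions are the following.

1. We prove that the optimal excess risk is $\Theta\big(\frac{\sigma^2}{\mu}(\frac1n+\frac{\kappa}{m(m+q)})\big)$. Matching retraining therefore requires $m(m+q)\gtrsim\kappa n$. Well below the threshold $m=\sqrt{\kappa n}$, a request must revisit $\Theta(\kappa n/m)$ samples. Above it, none are needed.
2. We give a lower bound for quadratic losses in terms of the remaining information used in [1]. It is caused by the obligation to forget: without that obligation, the hard instance is easy.
3. We give a second lower bound, in which memory is unlimited and retained samples are chosen adaptively. It covers sharding, checkpointing and gradient caching.
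4. We attain the rate with an exact procedure that stores one vector and handles any sequence of requests. A variant applies to smooth non-convex networks without linearizing them.

| Losses | Core size needed to match retraining with $q=0$ |
|---|---|
| smooth, strongly convex | $\Theta(\sqrt{\kappa n})$ |
| smooth, convex | $\Theta(n^{2/3})$ |
| strongly convex, no smoothness bound | $\Theta(n)$ |

## 2. Related Work

**Forgetting.** Cao and Yang [3] observed that a model computed from sums over the data can forget by subtraction. Newton-step methods [4, 5] store or recompute a Hessian and add noise. Descent methods [6, 7] make full passes over the retained data. Exact methods use sharding [8] or couplings [9], and the savings of [9] for general smooth losses vanish in high dimension. Van Waerebeke et al. [10, 11] study the complexity of iterative unlearning started at the trained optimum.

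Regehr, Kamath and Lowy [12] nearly determine the optimal risk without resource limits. They leave open the rates under storage and computation constraints, and ask whether a full pass is needed. We answer these questions in the mixed-privacy setting. The known memory lower bounds [13, 14] concern realizability testing or a prescribed learner, and involve no core data.

The closest statistical result is that of Xie, Zhang and Li [15]. They correct a trained estimator using the forget set and a subsample of the retained data, and prove minimax optimality for least squares among procedures with those inputs. Our lower bounds let the scheme choose what to store.

**Core data.** Besides [1], surrogate data has been used to estimate the Hessian of a forgetting step [16]. Tavory et al. [17] build a model on a small fraction of the data and keep additive statistics of the rest. We know of no earlier lower bound on the amount of core data that forgetting requires.

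**Linearization.** The estimator in our upper bound is not new. It is the gradient-corrected surrogate loss of distributed estimation [18, 19], related to variance reduction [20] and to Le Cam's one-step estimator. Anchoring it at the core weights makes it forget exactly. Our non-convex variant caches gradients along a trajectory, as DeltaGrad [21] does, but along the trajectory of the core.

Our first lower bound combines a fingerprinting identity, in the style of [22], with the information inequality of [23]. The new step is to apply them together to a contrast between retained and forgotten samples that is unpredictable at training time.

## 3. Preliminaries and Notations

Each sample $z$ defines a loss $\ell_z:\mathbb R^d\to\mathbb R$. Unless stated otherwise, every loss is $\mu$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\mu\ge3$. The main example is the loss used in [1] for a fixed linearized network:

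$$\ell_z(w)=\tfrac12\|J_zw-t_z\|^2+\tfrac\mu2\|w\|^2. \tag{1}$$

For a distribution $P$, let $L=\mathbb E_{z\sim P}\,\ell_z$ have minimizer $w^*$, and put

$$\Delta(w)=L(w)-L(w^*),\qquad \sigma^2(P)=\mathbb E\|\nabla\ell_z(w^*)\|^2 .$$

We write $L_E$ for the average loss on a dataset $E$.

The core $\mathcal D_c$ has $m$ samples. The user data $\mathcal D$ consists of a retained set $\mathcal D_r$ of $n$ samples and a forget set $\mathcal D_f$. Throughout, $m$ is even and

$$16\kappa\le m\le n,\qquad 0\le q\le n/2 .$$

The letters $c,C$ denote positive absolute constants, and information is measured in nats.

## 4. The Forgetting Problem

A *scheme* consists of two procedures. Training maps $(\mathcal D_c,\mathcal D)$ to a stored state $Z$, without knowing which samples will be withdrawn. Forgetting receives $Z$, $\mathcal D_c$ and $\mathcal D_f$, may inspect $q$ samples of $\mathcal D_r$, and returns weights $\hat w$ and a new state. Both may use private coins and a shared seed. Inspecting a sample reveals its whole loss function.

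Training must be restricted in some way, or it could store the answer to every request. We consider two alternative restrictions.

**Memory model.** Computation is unlimited, but $Z$ has at most $s$ bits. The dataset is unordered, and the $q$ samples are drawn uniformly without replacement, as in mini-batch training.

**Gradient model.** Memory is unlimited. Training sees the core in full. It sees the user samples, listed in random order, through at most $Q$ value-and-gradient queries. Forgetting chooses its $q$ samples adaptively.

**Accuracy.** A scheme has *error $\varepsilon$ at request ratio $\rho$* if

$$\Pr[\Delta(\hat w)\le\varepsilon]\ge0.99$$

whenever $\sigma(P)\le\sigma$, the sets $\mathcal D_c\sim P^m$ and $\mathcal D_r\sim P^n$ are independent, and $\mathcal D_f$ is any set of at most $\rho n$ samples, possibly depending on them. Retraining has error $O(\sigma^2/(\mu n))$. The standard lower bound for Gaussian mean estimation shows that no method does better.

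**Remaining information.** A scheme *leaves at most $\iota$ nats* if

$$\mathcal I(\mathcal D_f;\hat w\mid\mathcal D_c,\mathcal D_r)\le\iota$$

for every distribution of datasets of these sizes. A uniform bound on the KL divergence from a reference that ignores $\mathcal D_f$ implies such a bound.

A scheme is *exact* if, for every shared seed, the new state and weights have the same law as after training on $\mathcal D_r$ alone. Exact schemes have $\iota=0$.

## 5. Core-Anchored Forgetting

We linearize the *user loss* at weights learned from the core, and take the curvature from a small batch.

**Training.** Split the core into halves $\mathcal D_c^1,\mathcal D_c^2$, and let $w_c=\arg\min L_{\mathcal D_c^1}$. Store the number of user samples and

$$g=\sum_{z\in\mathcal D}\nabla\ell_z(w_c).$$

**Forgetting procedure.** Given a request, update the count and apply

$$\boxed{\,g\;\mapsto\; g-\sum_{z\in\mathcal D_f}\nabla\ell_z(w_c)\,}$$

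To produce weights, form a batch $\mathcal B$ from $\mathcal D_c^2$ and $q$ random retained samples. Its size is $B=m/2+q$. Subtract the gradients of these $q$ samples from a copy of $g$, and let $\bar g$ be the resulting average over the other $n-q$ retained samples. Return

$$\hat w=\arg\min_w\;L_{\mathcal B}(w)+\langle\bar g-\nabla L_{\mathcal B}(w_c),\,w\rangle. \tag{2}$$

For the loss (1), this is $\hat w=w_c-(\nabla^2L_{\mathcal B})^{-1}\bar g$. It is a Newton step, as in [1], but its starting point has never seen user data, so no noise is needed. Problem (2) can be solved with $O(B)$ gradient evaluations per halving of the optimization error [20]. Stopping early does not affect exactness.

**Sequential forgetting.** After any sequence of additions and deletions, even an adaptive one, the state is the same function of the core and the current user data.

**Theorem 1.** *Core-anchored forgetting is exact. Suppose $B\ge8\kappa$, and let $w_c$ be any anchor independent of $\mathcal D_c^2$ and $\mathcal D_r$. Then*

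$$\mathbb E\Delta(\hat w)\le\frac{40\sigma^2}{\mu n}+\frac{112\,\kappa}{B}\,\mathbb E\Delta(w_c). \tag{3}$$

*With the anchor above, the scheme has error*

$$O\Big(\frac{\sigma^2}{\mu}\Big(\frac1n+\frac{\kappa}{m(m+q)}\Big)\Big) \tag{4}$$

*at every request ratio. It uses one training query per user sample and can be implemented with $O(d\log(nd))$ bits.*

Inequality (3) also covers anchors obtained by pre-training on another task. Their value is measured by their excess risk on the retained task.

**Non-convex forgetting.** Now assume only that the losses are $\beta$-smooth and that $\mathbb E\|\nabla\ell_z(w)-\nabla L(w)\|^2\le\sigma^2$ for all $w$. Consider $T$ steps of gradient descent with step size $\eta$ and a fixed initialization.

Let $c_t$ be the iterates on $\mathcal D_c^1$. Store the sums $\sum_{z\in\mathcal D}\nabla\ell_z(c_t)$ for $t<T$, and forget by subtraction. Produce weights by running, from the same initialization,

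$$\hat w_{t+1}=\hat w_t-\eta\big[\nabla L_{\mathcal B}(\hat w_t)-\nabla L_{\mathcal B}(c_t)+\nabla L_{\mathcal D_r}(c_t)\big].$$

**Theorem 2.** *This scheme is exact. Let $\bar w_t$ be the iterates on the population loss, and let $\Lambda=\eta\sum_{t<T}(1+\eta\beta)^t$. Retraining on $\mathcal D_r$ ends within $\Lambda\sigma/\sqrt n$ of $\bar w_T$ in root mean square, and*

$$\big(\mathbb E\|\hat w_T-\bar w_T\|^2\big)^{1/2}\le\Lambda\sigma\Big(\frac1{\sqrt n}+\frac{2\beta\Lambda}{\sqrt{m(m+q)}}\Big).$$

For a fixed training horizon, $O(\sqrt n)$ core samples again suffice to match the bound for retraining.

## 6. Bounds on the Value of Core Data

We now show that (4) cannot be improved.

**Theorem 3 (memory model).** *Let $\rho n$ be a positive integer and let $d\ge10^5n^2(n+\iota)(1+\rho)^2/\rho$. If a scheme stores $s$ bits, leaves at most $\iota$ nats and has error $\varepsilon$ at ratio $\rho$, then*

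$$\varepsilon\ \ge\ c\,\frac{\sigma^2}{\mu}\cdot\frac{\kappa}{\big(m+\frac{s}{\rho d}\big)(m+q)} .$$

*This holds already for losses of the form (1), with $P$ an equal mixture of two classes and $\mathcal D_f$ an independent i.i.d. sample from one of them.*

For fixed $\rho$, the theorem tolerates $\Omega(d/n^2)$ nats of remaining information, whereas Theorem 1 leaves none. Approximate forgetting therefore does not improve the rate in this regime.

The idea of the proof is as follows. One class determines a vector $\theta$, the other a matrix $O$, and accurate weights must contain $O\theta$. An accurate output is therefore correlated with $O$ applied to the noise in the user samples. Forgetting cancels this correlation on $\mathcal D_f$, so the output must correlate with $O$ applied to the *contrast* between retained and forgotten samples. That contrast is random at training time, and $s$ bits describe $O$ in only about $s/d$ directions.

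**Theorem 4 (gradient model).** *Let $0<\rho\le1$, $Q\ge2$ and $d\ge C(m+q+\log Q)$. If a scheme has error $\varepsilon$ at ratio $\rho$, then, whatever information it leaves,*

$$\varepsilon\ \ge\ c\,\frac{\sigma^2}{\mu}\cdot\frac{\kappa}{\big(m+\frac{\log Q}{\rho}\big)(m+q)} .$$

**Corollary 1 (square-root law).** *Assume either the setting of Theorem 3 with $Cd\log(nd)\le s\le\rho md$, or that of Theorem 4 with $2n\le Q\le e^{\rho m}$. The optimal error is*

$$\boxed{\ \Theta\Big(\frac{\sigma^2}{\mu}\Big(\frac1n+\frac{\kappa}{m(m+q)}\Big)\Big)\ }$$

**Role of the core.** The core appears twice. It places the anchor, which gives the factor $m$, and it supplies curvature, which gives the factor $m+q$. Revisited user samples can replace it in the second role only.

**Role of smoothness.** For $\kappa=m/16$ the rate is $\sigma^2/(\mu(m+q))$. This is the rate of training from scratch on the core and the revisited samples. Without a smoothness bound, the remaining user data is of no help in the worst case.

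**Fraction of data to forget.** Corollary 1 needs $\rho m$ to be at least logarithmic. For exact schemes that never revisit the retained data, single deletions suffice, and even nearly quadratic memory does not help.

**Corollary 2.** *Let $q=0$ and $d\ge Cn^4$. Suppose a scheme forgets one sample at a time, exactly, on datasets of up to $d$ samples, using at most $d^2/n^3$ bits. Then its error when trained on $n$ user samples is at least $c\kappa\sigma^2/(\mu m^2)$, already for the loss (1).*

Some memory restriction is needed here, since storing the Hessian permits exact forgetting for (1) with no core.

**Corollary 3 (convex losses).** *Consider convex $1$-smooth losses with $\sigma(P)\le1$ and $\|w^*\|\le1$. Let $C\le m\le n$, $\rho=1$, $2n\le Q\le e^m$ and $d\ge C(m+q)$. The optimal error in the gradient model is*

$$\Theta\big(n^{-1/2}+m^{-1/4}(m+q)^{-1/2}\big),$$

*and an exact scheme attains it.*

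## 7. Conclusion

A vanishing fraction of permanent data is enough to make all other data exactly forgettable, at the accuracy of retraining and without revisiting it. For smooth strongly convex losses the required amount is $\sqrt{\kappa n}$. A first-order expansion around the core weights is optimal among the schemes in our two models.

The results have limits. The lower bounds are worst-case over losses. Theorem 3 needs polynomially large dimension, high-rank Jacobians and uniformly sampled revisits. Theorem 4 allows adaptive revisits in modest dimension, but uses non-quadratic losses and an adversarial request. We do not determine the rate for very small requests when $q>0$. For non-convex networks we give only an upper bound, whose constant can grow exponentially with the training horizon.

## Appendix: Theoretical Results

### A.1 Three lemmas

These facts are standard, and we include their proofs for completeness. A convex $\beta$-smooth loss satisfies

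$$\|\nabla\ell(w)-\nabla\ell(w^*)\|^2\le2\beta\big(\ell(w)-\ell(w^*)-\langle\nabla\ell(w^*),w-w^*\rangle\big).$$

Averaging over $z$ gives

$$\mathbb E\|\nabla\ell_z(w)-\nabla\ell_z(w^*)\|^2\le2\beta\Delta(w),\qquad \mathbb E\|\nabla\ell_z(w)\|^2\le2\sigma^2(P)+4\beta\Delta(w). \tag{5}$$

**Lemma 1.** *The empirical minimizer $w_B$ of $B\ge8\kappa$ i.i.d. samples satisfies $\mathbb E\Delta(w_B)\le4\sigma^2(P)/(\mu B)$.*

*Proof.* The expectation is finite, because $\|w_B-w^*\|$ is at most $1/\mu$ times the norm of the empirical gradient at $w^*$.

Add a fresh sample $z$, and let $w'$ be the new minimizer. The sum of the $B+1$ losses has gradient $\nabla\ell_z(w_B)$ at $w_B$, so $\|w_B-w'\|\le\|\nabla\ell_z(w_B)\|/(\mu B)$. By convexity,

$$\ell_z(w_B)-\ell_z(w')\le\|\nabla\ell_z(w_B)\|^2/(\mu B).$$

By symmetry, $\mathbb E\ell_z(w')$ is the expected empirical minimum, which is at most $L(w^*)$. Then (5) gives $\mathbb E\Delta(w_B)\le(2\sigma^2(P)+4\beta\,\mathbb E\Delta(w_B))/(\mu B)$. Rearranging proves the claim. ∎

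Call a random vector $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{\langle a,X\rangle}\le e^{v\|a\|^2/2}$ for all $a$.

**Lemma 2.** *If $X$ is $v$-sub-Gaussian, then $\mathbb E\|\mathbb E[X\mid Y]\|^2\le2v\,\mathcal I(X;Y)$.*

*Proof.* The Donsker–Varadhan inequality gives

$$\mathrm{KL}(P_{X\mid Y}\|P_X)\ge\langle a,\mathbb E[X\mid Y]\rangle-v\|a\|^2/2.$$

Take $a=\mathbb E[X\mid Y]/v$ and average over $Y$. ∎

**Lemma 3.** *A tuple of independent Haar orthogonal $p\times p$ matrices is $(3/p)$-sub-Gaussian for the Frobenius inner product.*

*Proof.* It suffices to treat one matrix. Write a standard Gaussian matrix as $G=OS$ with $S=(G^\top G)^{1/2}$. Then $O$ is Haar and independent of $S$, and $\mathbb ES=\gamma I$ for some $\gamma>0$.

We have $\mathbb E\operatorname{tr}S^2=p^2$ and $\mathbb E\operatorname{tr}S^4=p^2(2p+1)\le3p^3$. Hölder's inequality gives $p^2\le(\gamma p)^{2/3}(3p^3)^{1/3}$, so $\gamma^2\ge p/3$. Since $O=\mathbb E[G\mid O]/\gamma$, Jensen's inequality finishes the proof. ∎

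### A.2 Proof of Theorem 1

Exactness holds because $w_c$ does not depend on user data.

Condition on $w_c$ and $\bar g$. The batch remains an i.i.d. sample from $P$. Put $e=\bar g-\nabla L(w_c)$ and $G(w)=L(w)+\langle e,w\rangle$, and let $w_e$ minimize $G$. For every $w$,

$$\Delta(w)\le G(w)-G(w_e)+\|e\|\,\|w-w^*\|\le G(w)-G(w_e)+\frac{\|e\|^2}{\mu}+\frac{\Delta(w)}2,$$

where the last step uses $\Delta(w)\ge\frac\mu2\|w-w^*\|^2$. Hence

$$\Delta(w)\le2\big(G(w)-G(w_e)\big)+2\|e\|^2/\mu. \tag{6}$$

The weights (2) are the empirical minimizer for the losses $\ell_z(w)+\langle\bar g-\nabla\ell_z(w_c),w\rangle$, whose mean is $G$. Their gradient noise at $w_e$ is the variance of $\nabla\ell_z(w_e)-\nabla\ell_z(w_c)$. By (5) and (6), this is at most

$$4\beta\big(\Delta(w_e)+\Delta(w_c)\big)\le4\beta\big(2\|e\|^2/\mu+\Delta(w_c)\big).$$

Lemma 1, inequality (6) and $B\ge8\kappa$ now give

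$$\mathbb E[\Delta(\hat w)\mid w_c,\bar g]\le\frac{32\kappa}{B}\Delta(w_c)+\frac{10\|e\|^2}{\mu}. \tag{7}$$

By (5), $\mathbb E[\|e\|^2\mid w_c]\le(4\sigma^2+8\beta\Delta(w_c))/n$. Since $B\le n$, this proves (3). Lemma 1 gives $\mathbb E\Delta(w_c)\le8\sigma^2/(\mu m)$, and Markov's inequality gives (4).

For the bit bound, round every gradient entering $g$ to the grid $\frac{\sigma}{\sqrt{nd}}\mathbb Z^d$. Keep the integer coordinates of $g$ modulo $\lceil300n\sqrt{nd}\,\rceil$, and the count modulo $n+1$. Subtraction remains exact.

Rounding moves $\bar g$ by at most $\sigma/\sqrt n$ and keeps it independent of the batch given $w_c$, so (7) still applies. By (5), $\mathbb E\|\nabla\ell_z(w_c)\|^2\le4\sigma^2$. The retained sum therefore has norm at most $101n\sigma$ except with probability $4\cdot10^{-4}$, and in that case it is recovered from its residues. ∎

### A.3 Proof of Theorem 2

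Exactness holds because the $c_t$ depend only on the core. Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. Gradient descent on a set $E$ of $j$ i.i.d. samples satisfies

$$\|w_{t+1}-\bar w_{t+1}\|\le(1+\eta\beta)\|w_t-\bar w_t\|+\eta\|(\nabla L_E-\nabla L)(\bar w_t)\|.$$

Thus $|w_t-\bar w_t|_2\le\Lambda\sigma/\sqrt j$ for $t\le T$. This proves the claim about retraining and gives $|c_t-\bar w_t|_2\le\Lambda\sigma\sqrt{2/m}$.

The iterates $\hat w_t$ satisfy the same recursion, with the last vector replaced by

$$\big[(\nabla L_{\mathcal B}-\nabla L)(\bar w_t)-(\nabla L_{\mathcal B}-\nabla L)(c_t)\big]+(\nabla L_{\mathcal D_r}-\nabla L)(c_t).$$

Both $\mathcal B$ and $\mathcal D_r$ are independent of $c_t$. The two terms therefore have root mean square at most $\beta|c_t-\bar w_t|_2/\sqrt B$ and $\sigma/\sqrt n$. Sum the recursion and use $B\ge(m+q)/2$. ∎

### A.4 Proof of Theorem 3

Set

$$f=\rho n,\quad K=\kappa-2,\quad M=2(m+q),\quad p=\Big\lfloor\frac d{M+1}\Big\rfloor,\quad m'=m+\frac{10^5s}{\rho d},\quad\tau=\frac\sigma{3\mu}.$$

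Then $K\le M\le4n$. The assumption on $d$ gives

$$pM\ge\frac d4,\qquad p\ge\max\{10^4,\,n+f\},\qquad\frac{(n+f)^2(\iota+M)}{fp}\le64\cdot10^{-5}. \tag{8}$$

**Step 1: the instance.** Write $w=(x,y_1,\dots,y_M)$ with blocks in $\mathbb R^p$. Unused coordinates appear only in the regularizer. Draw $\theta\sim\mathcal N(0,I/(pm'))$ and independent Haar matrices $O_1,\dots,O_M$. Let $O\theta$ denote $(O_l\theta)_{l\le M}$.

The distribution $P$ is the equal mixture of two classes.

- A *location sample* is $b\sim\mathcal N(\theta,I/p)$, with loss $\frac\mu2\|x-\tau b\|^2+\frac\mu2\|w\|^2$.
- A *curvature sample* has a uniform index $l\in[M]$, with loss $\frac\mu2\|\sqrt K\,y_l-O_lx\|^2+\frac\mu2\|w\|^2$.

These losses have the form (1) and are $\beta$-smooth. The forget set consists of $f$ further location samples.

Solving $\nabla L=0$ gives

$$x^*=\frac{\tau\theta}{4-K/(2M+K)},\qquad y_l^*=\frac{\sqrt K\,O_lx^*}{2M+K}.$$

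Thus $y^*=\lambda\,O\theta$ for a deterministic $\lambda\ge\tau\sqrt K/(12M)$. Also $\|y^*\|\le\|x^*\|\le\tau\|\theta\|/3$.

At $w^*$, a location gradient has norm at most $\mu\tau(2\|\theta\|+\|b-\theta\|)$, and a curvature gradient has norm at most $\mu\tau\sqrt\kappa\,\|\theta\|$. Since $m'\ge\kappa\ge3$, we get $\sigma^2(P)\le5\mu^2\tau^2\le\sigma^2$ whenever $\|\theta\|^2\le2/m'$.

Suppose, for a contradiction, that

$$\varepsilon\le\frac{\mu\lambda^2M}{64m'}.$$

The right side is at least $c\sigma^2\kappa/(\mu m'M)$, so refuting this proves the theorem.

Let $\tilde y$ be the projection of $\hat y/\lambda$ onto the ball of radius $\sqrt{2M/m'}$. Let $E$ be the event that $\Delta(\hat w)>\varepsilon$ or $\|\theta\|^2>2/m'$. The variable $m'\|\theta\|^2$ has mean $1$ and variance $2/p$, so $\Pr E\le0.01+2/p$.

Outside $E$, strong convexity gives $\|\tilde y-O\theta\|^2\le M/(32m')$. On $E$, this error is at most $4M/m'+2M\|\theta\|^2$. Therefore

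$$\mathbb E\|\tilde y-O\theta\|^2\le\frac M{m'}\Big(\frac1{32}+6\Pr E+2\sqrt{2/p}\Big)\le\frac M{8m'}. \tag{9}$$

**Step 2: accuracy forces a correlation.** Training sees an unordered dataset, so we may take the inspected samples to be the first $q$ of $\mathcal D_r$. Let $U$ be the set of indices $l$ that occur neither among these nor in the core. Each index occurs with probability at most $(m+q)/(2M)=1/4$, so $\mathbb E|U|\ge3M/4$. Define

$$h=\sum_{l\in U}O_l^\top\tilde y_l,\qquad\text{so that}\qquad\|h\|\le M\sqrt{2/m'}.$$

Suppose $\mathcal D_r$ contains $n_0$ location samples. List all $N=n_0+f$ location samples of $\mathcal D$ in random order as $b_1,\dots,b_N$, and put $g_i=b_i-\theta$.

Let $t\le2m'$ be $m'$ plus the number of location samples in the core. Let $\theta_0$ be the sum of those samples divided by $t$, and put $u=\theta-\theta_0$. Given the core and the classes and indices of all samples, $u\sim\mathcal N(0,I/(pt))$. Under this conditioning, $t\langle\theta,u\rangle$ has mean $1$ and $t^2\|u\|^2$ has mean $t$.

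Now condition instead on all samples, matrices and coins. This determines $h$, and the posterior mean of $\theta$ is $(t\theta_0+\sum_ib_i)/(t+N)$. Hence $\sum_ig_i-tu$ has conditional mean zero. It follows that

$$
\begin{aligned}
\mathbb E\Big\langle h,\sum_ig_i\Big\rangle&=\mathbb E\langle h,tu\rangle\\
&=\mathbb E\big[|U|\,t\langle\theta,u\rangle\big]+\mathbb E\sum_{l\in U}\langle\tilde y_l-O_l\theta,\,tO_lu\rangle\\
&\overset{(a)}\ge\frac{3M}4-\sqrt{\frac M{8m'}}\sqrt{2Mm'}=\frac M4,
\end{aligned} \tag{10}
$$

where (a) uses Cauchy–Schwarz and (9).

Put $\zeta_i=1$ if $b_i$ is retained and $\zeta_i=-n_0/f$ otherwise. Let $\Gamma$ be the matrix with columns $g_i$, and let $G_f$ be the sum of the $g_i$ over $\mathcal D_f$. Then

$$\sum_ig_i=\Gamma\zeta+(1+n_0/f)\,G_f. \tag{11}$$

We bound the correlation of $h$ with each term.

**Step 3: forgetting controls the second term.** Condition on $\mathcal H=(\theta,O,\mathcal D_c,\mathcal D_r)$, with $\mathcal D_r$ unordered. Then $G_f\sim\mathcal N(0,fI/p)$, and $h$ is a function of $(\hat w,U)$. The set $U$ takes at most $2^M$ values, so

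$$\mathcal I(G_f;\hat w,U\mid\mathcal H)\le\iota+M.$$

Lemma 2 and (8) give

$$\mathbb E\langle h,(1+n_0/f)G_f\rangle\le\frac{n+f}f\cdot M\sqrt{\frac2{m'}}\cdot\sqrt{\frac{2f(\iota+M)}p}\le0.06\,M. \tag{12}$$

**Step 4: memory controls the first term.** Let $\mathcal G$ consist of:

- $\theta$, all coins and the core;
- the classes and indices of all samples;
- the list $b_1,\dots,b_N$;
- the matrices $(O_l)_{l\notin U}$.

Let $\Pi$ be the assignment of the $b_i$ to their positions in $\mathcal D_r$ and $\mathcal D_f$. Given $\mathcal G$, the assignment $\Pi$ is uniform, the matrices $O_U=(O_l)_{l\in U}$ are independent and Haar, and $\Pi$ is independent of $O_U$. The state $Z$ is a function of $(\mathcal G,O_U)$. Both $\tilde y$ and $\zeta$ are functions of $(\mathcal G,Z,\Pi)$.

Let $\widehat O=\mathbb E[O_U\mid\mathcal G,Z]$, with the blocks stacked vertically. These independences give

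$$\mathbb E\langle h,\Gamma\zeta\rangle=\mathbb E\langle\tilde y_U,\widehat O\,\Gamma\zeta\rangle\le\sqrt{2M/m'}\,\big(\mathbb E\|\widehat O\,\Gamma\zeta\|^2\big)^{1/2}.$$

We use three estimates.

1. Given $(\mathcal G,Z)$, the $\zeta_i$ are exchangeable, sum to zero and have second moment $n_0/f$. Hence $\mathbb E[\zeta\zeta^\top\mid\mathcal G,Z]\preceq(2n/f)I=(2/\rho)I$.
2. Since $Z$ has $s$ bits, Lemmas 2 and 3 give $\mathbb E[\|\widehat O\|_F^2\mid\mathcal G]\le6s/p$ for every value of $\mathcal G$.
3. The matrix $\Gamma$ is determined by $\mathcal G$. Given $N\le p$, its entries are independent $\mathcal N(0,1/p)$. By the standard Gaussian bounds, its operator norm has mean at most $1+\sqrt{N/p}$ and variance at most $1/p$. So $\mathbb E\|\Gamma\|_{\rm op}^2\le5$.

Together they give $\mathbb E\|\widehat O\,\Gamma\zeta\|^2\le60s/(\rho p)$. By (8) and the definition of $m'$,

$$\mathbb E\langle h,\Gamma\zeta\rangle\le M\sqrt{\frac{480\,s}{\rho\,d\,m'}}\le0.07\,M. \tag{13}$$

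Equations (11)–(13) bound the left side of (10) by $0.13M<M/4$, a contradiction. ∎

### A.5 Proof of Theorem 4

We keep some parameters free for use in Corollary 3. Set

$$\pi=\rho/10,\qquad a=\lceil200\pi m+20\ln(10Q)\rceil,\qquad m'=a/\pi,\qquad M=2(m+q).$$

Then $m\le m'\le C(m+\rho^{-1}\log Q)$. Let $r>0$, $\nu\ge\mu$ and $1\le K\le m'$ satisfy $\nu K\le\mu M$.

**Step 1: the instance.** By Hoeffding's inequality and a greedy choice, there is a code $\mathcal C\subset\{\pm1\}^a$ of size at least $e^{a/8}$ whose distinct words have inner product at most $a/2$. The points $x_v=rv/\sqrt a$, for $v\in\mathcal C$, are at distance at least $r$ from each other.

Fix a smooth function $\chi$ equal to $1$ on $[0,1/16]$ and to $0$ on $[1/9,\infty)$. Draw independent uniform signs $\xi_{l,v}$, and define

$$G_l(x,t)=\frac{\|x\|^2+t^2}2-c_0\,r\,t\sum_{v\in\mathcal C}\xi_{l,v}\,\chi\Big(\frac{\|x-x_v\|^2+t^2}{r^2}\Big).$$

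The bumps have disjoint supports. Each function $r\,t\,\chi(\cdot)$ has Hessian bounded by an absolute constant, independently of $r$ and $a$. For a small absolute $c_0\le1/8$ we therefore have $0\preceq\nabla^2G_l\preceq2I$.

Write $w=(x,y)\in\mathbb R^a\times\mathbb R^M$. Draw $v^*$ uniformly from $\mathcal C$, and put $\tau=(\mu+\nu)r\sqrt a/\pi$. The distribution $P$ has two kinds of samples.

- With probability $\pi$, a location sample has a uniform index $i\in[a]$ and loss $\frac\mu2\|w\|^2+\frac\nu2\|x\|^2-\tau v_i^*x_i$.
- Otherwise, a curvature sample has a uniform index $l\in[M]$ and loss $\frac\mu2\|w\|^2+\nu G_l(x,\sqrt K\,y_l)$.

All losses are $\mu$-strongly convex and $(\mu+2\nu K)$-smooth. Consider the point

$$x^*=x_{v^*},\qquad y_l^*=\xi_{l,v^*}\,y_0,\qquad y_0=\frac{c_0\,r\,\nu\sqrt K}{\mu M/(1-\pi)+\nu K}.$$

Since $\sqrt K\,y_0\le c_0r$, it lies where the bump of $v^*$ has $\chi=1$. Differentiating shows that it is stationary, so it is the minimizer. The denominator of $y_0$ lies between $\mu M$ and $3\mu M$. Consequently,

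$$\|y^*\|^2\le\frac{r^2\nu^2K}{\mu^2M},\qquad\sigma^2(P)\le C\big(\mu^2\|w^*\|^2+\nu^2Kr^2+\pi\tau^2\big)\le C\nu^2r^2m'. \tag{14}$$

Let $\mathcal D_f$ contain one copy, with the sign reversed, of each location sample in $\mathcal D_r$. By Markov's inequality, $|\mathcal D_f|\le\rho n$ with probability at least $0.9$. We analyze the experiment without this size restriction and subtract $0.1$ at the end.

**Step 2: training misses the optimum.** In $\mathcal D$, each location index appears equally often with both signs. The randomly ordered list $\mathcal D$, together with $\xi$, is therefore independent of $v^*$.

Say that a query *touches* $v$ if $\|x-x_v\|\le r/3$. Each query touches at most one word. With probability at least $0.9$, the core has at most $a/20$ location samples.

On this event, fix the list $\mathcal D$, the signs $\xi$, the coins, and the classes and indices in the core. Training then depends on $v^*$ through at most $a/20$ signs. Over all values of these signs it touches at most $Q2^{a/20}$ words. It thus touches $v^*$ with probability at most

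$$Q\,2^{a/20}e^{-a/8}\le Qe^{-a/20}\le0.1.$$

Overall, training misses $v^*$ with probability at least $0.8$.

**Step 3: forgetting sees too few signs.** Fix everything except the signs $\xi_{l,v^*}$ for indices $l$ absent from the core. Training does not depend on these signs until it touches $v^*$. On the event that it never does, they remain independent and uniform.

The forget set reveals none of them, and each inspected sample reveals at most one. At least $M-m-q=M/2$ signs are therefore unrevealed and uniform given the output. With probability at least $1/2$, at least $M/4$ of them disagree with the sign of $\hat y_l$, where ties are broken arbitrarily. In that case

$$\Delta(\hat w)\ge\frac\mu2\cdot\frac M4\,y_0^2\ge c\,\frac{r^2\nu^2K}{\mu M}. \tag{15}$$

So (15) holds, with an admissible request, with probability at least $0.8/2-0.1=0.3$. By averaging, the same is true for some fixed $(v^*,\xi)$.

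Finally take $\nu=\mu$, $K=(\kappa-1)/2$ and $r^2=c\sigma^2/(\mu^2m')$. By (14) the instance has $\sigma(P)\le\sigma$, and (15) is the claimed bound. ∎

### A.6 Proofs of the corollaries

**Corollary 1.** Combine Theorem 1 with Theorem 3 or 4, and with the statistical lower bound $c\sigma^2/(\mu n)$. ∎

**Corollary 2.** Let $f=\lfloor d/(4\cdot10^5n^2)\rfloor$, so that $f\ge n$ and $n+f\le d$. Deleting $f$ samples one after another is a forgetting procedure with $q=0$.

By induction, its output has the law of training on $\mathcal D_r$. It therefore has the same error and leaves $\iota=0$ nats. Theorem 3 applies with $\rho=f/n$, and $s/(\rho d)\le Csn^3/d^2\le C$. ∎

**Corollary 3.** *Lower bound.* The term $n^{-1/2}$ is the standard statistical lower bound for convex learning. For the other term, use Section A.5, where now $m'=\Theta(m)$. Choose

$$\nu=(m')^{-1/2},\qquad K=\frac1{4\nu},\qquad\mu=\sqrt{\nu/M},$$

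and let $r$ be a small constant. For $m\ge C$ the conditions of that section hold and the losses are $1$-smooth. By (14), $\|w^*\|\le1$ and $\sigma(P)\le1$. The bound (15) becomes $c\sqrt{\nu/M}$, which is of order $m^{-1/4}(m+q)^{-1/2}$.

*Upper bound.* For $\lambda\le1$, add $\frac\lambda2\|w\|^2$ to each loss and call the population objective $L_\lambda$. Its condition number is at most $2/\lambda$. Its minimizer has $\Delta\le\lambda/2$, so by (5) its gradient noise is at most $4$.

Train the anchor with $\lambda_c=2/\sqrt m$. Lemma 1 gives

$$\mathbb E L_{\lambda_c}(w_c)-L(w^*)=O(m^{-1/2}).$$

Run the scheme with $\lambda=n^{-1/2}+m^{-1/4}(m+q)^{-1/2}$. Since $\lambda\le\lambda_c$, the last display also bounds the expected excess risk of $w_c$ for $L_\lambda$. For $m\ge C$ we have $B\ge16/\lambda$, so (3) applies and gives

$$\mathbb E\Delta(\hat w)\le\frac\lambda2+O\Big(\frac1{\lambda n}+\frac1{\lambda\sqrt m\,(m+q)}\Big)=O(\lambda).$$

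Markov's inequality completes the proof. ∎
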